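\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathbf{1}}
\newcommand{\ex}{\mathrm{e}}
\newcommand{\PP}{\overline{\mathrm{P}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\erfc}{erfc}

\title{Asymptotically Optimal $(n,d)\mapsto 1$\\ Quantum Random Access Codes for $n=O(\sqrt d)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an $(n,d)\mapsto1$ quantum random access code, $n$ letters from an alphabet of size $d$ are encoded in one $d$-level system, and the receiver guesses a randomly chosen letter. We determine the optimal average success probability asymptotically when $n\to\infty$ with $c=n/\sqrt d$ bounded, for every number $m$ of measurement settings allowed to the receiver. Multiplied by $n$, it equals
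\[
2-\Bigl(1-\frac A2\Bigr)\ex^{(A^2-c^2)/2}+o(c),\qquad A=\min\bigl\{1,\;c\sqrt{1-1/m}\bigr\}.
\]
The upper bound holds for arbitrary POVMs and is attained asymptotically by $m$ orthonormal bases. If $n/\sqrt d$ tends to $c>0$, two measurements attain the unrestricted limit exactly when $c\ge\sqrt2$, and no bounded number of measurements does so when $c\le1$. For $1\ll n\ll\sqrt d$, the largest advantage over classical codes is asymptotically $1/(2\sqrt d)$, half of what the bound of Farkas, Miklin and Tavakoli allows. We also show that $n$ mutually unbiased bases are not optimal for any $n\ge33$ once $d$ is large enough, which disproves a conjecture of Aguilar \emph{et al.}
\end{abstract}

\section{Introduction}

Once a quantum resource is known to help in a communication task, one wants to know how large the gain can be and how much of the resource it takes. Random access codes (RACs) are a natural place to ask this. The resource at the receiver's end is incompatibility of measurements, which is necessary for any quantum advantage \cite{CHT,Saha}, and it can be counted by the number of measurement settings.

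In an $(n,d)\mapsto1$ RAC, Alice encodes a random word of $n$ letters, each taking $d$ values, in a single $d$-level system. Bob is then asked for one of the letters. Quantum random access codes (QRACs) go back to Refs.~\cite{Wiesner,ANTV}. The average success probability was studied for bits in Ref.~\cite{ALMO} and for larger alphabets in Ref.~\cite{THMB}. Its quantum optimum $\PP_Q$ is known for $n=2$ \cite{FK} and for $(n,d)=(3,2)$ \cite{ALMO}, and a strict advantage has been proved for $d=2$ and all $n\ge2$ \cite{Kondo}. For general $n\le d$, the best bound we know of is that of Farkas, Miklin and Tavakoli \cite{FMT},
\begin{equation}\label{eq:FMT}
n\PP_Q\le 1+\frac{n-1}{\sqrt d}.
\end{equation}
Most constructions use mutually unbiased bases (MUBs). Aguilar \emph{et al.}\ \cite{ABMP} conjectured that a suitable choice of $n$ MUBs is optimal, and Ref.~\cite{FMT} leaves this open.

Ambainis, Kravchenko, Sazim, Bae and Rai \cite{AKSBR} proved that sending the most frequent letter is classically optimal. They also beat this strategy in many cases with only two measurements, the computational and the Fourier bases. Having observed that a third measurement helps when $n=3$, they asked how tight the bounds of Ref.~\cite{FMT} are, and how useful it is to have more than two settings when $n>3$.

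In this work, we answer both questions in the limit $n\to\infty$ with $c=n/\sqrt d$ bounded. This range extends up to the birthday scale, at which repeated letters begin to appear in Alice's word. We show that $n$ times the optimal success probability with $m$ settings is $\Phi_m(c)+o(c)$, where
\begin{equation}\label{eq:Phi}
\Phi_m(c)=2-\Bigl(1-\frac{A_m}2\Bigr)\ex^{(A_m^2-c^2)/2},\qquad A_m=\min\bigl\{1,\;c\sqrt{1-1/m}\bigr\}.
\end{equation}
The classical and the unrestricted quantum values correspond to
\begin{equation}\label{eq:ends}
\Phi_1(c)=2-\ex^{-c^2/2},\qquad
\Phi_\infty(c)=\begin{cases}1+c/2&\text{if }c\le1,\\[2pt] 2-\frac12\ex^{(1-c^2)/2}&\text{if }c\ge1.\end{cases}
\end{equation}
Thus the value stops improving at $m=\lceil c^2/(c^2-1)\rceil$ when $c>1$, whereas every additional setting helps when $0<c\le1$. Our optimal measurements are far from unbiased, and we also disprove the MUB conjecture for each $n\ge33$ and all sufficiently large $d$.

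The proof has two parts. We first show that, up to a small error, Alice can gain only from one pair of letters at a time. This leads to a variational problem for the distribution of overlaps between Bob's effects. We then construct arbitrarily many bases whose pairwise overlaps all follow the optimal distribution.

Section~\ref{sec:2} fixes the model. Section~\ref{sec:3} proves the upper bound, and Sec.~\ref{sec:4} gives the matching protocol. Section~\ref{sec:5} compares the result with earlier bounds and with MUBs, and Sec.~\ref{sec:6} concludes. A lemma on random partitions of an interval is proved in Appendix~\ref{app}.

\section{Random Access Codes}\label{sec:2}

Alice receives a uniformly random word $x=x_1\ldots x_n$ over $X=\{0,\ldots,d-1\}$ and sends a state $\rho_x$ on $\mathbb C^d$. Bob receives a uniformly random question $j\in\{1,\ldots,n\}$. He measures a POVM $\{M^j_a\}_{a\in X}$ and reports the outcome as his guess for $x_j$. We write
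\[
M_j=M^j_{x_j},\qquad S=\sum_{j=1}^nM_j .
\]
For a fixed decoding, Alice's best state is a top eigenvector of $S$, so the average success probability $\PP$ satisfies
\begin{equation}\label{eq:value}
n\PP=\E\|S\|.
\end{equation}
Here $\E$ is the average over $x$ and $\|\cdot\|$ is the operator norm. The Frobenius norm is written $\|\cdot\|_F$. Shared randomness only averages such values and cannot increase the optimum. The matrices $M_j$ are independent, and
\begin{equation}\label{eq:moments}
0\le M_j\le\Id,\qquad \E M_j=\Id/d,\qquad \E\tr M_j^2\le\E\tr M_j=1 .
\end{equation}

\begin{defn}[Number of settings]
A decoding uses at most $m$ settings if the questions can be partitioned into at most $m$ groups, each of which is jointly measurable. That is, each group $I$ has a POVM $\{G_\omega\}_{\omega\in X^I}$ with $M^j_a=\sum_{\omega:\,\omega_j=a}G_\omega$ for all $j\in I$ and $a\in X$. The optimal value over such decodings is denoted by $\PP_m$.
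\end{defn}

Bob may therefore own $m$ measurements with any number of outcomes, and process the outcome in a way that depends on the question. The unrestricted optimum is $\PP_Q=\PP_n$. Classical decodings are diagonal in one basis, so the classical optimum satisfies $\PP_{cl}\le\PP_1$.

Throughout, $c=n/\sqrt d$. We will use the identity
\begin{equation}\label{eq:integral}
\Bigl(1-\frac A2\Bigr)\ex^{A^2/2}=1-\frac12\int_0^A(1-a)^2\ex^{a^2/2}\,da ,
\end{equation}
whose integrand decreases from $1$ to $0$ on $[0,1]$. In particular,
\begin{equation}\label{eq:minfty}
0\le\Phi_\infty(c)-\Phi_m(c)\le\frac{A_\infty-A_m}2\le\frac c{2m}.
\end{equation}

\section{Limits on quantum strategies in $(n,d)\mapsto1$ random access codes}\label{sec:3}

In this section we fix a decoding and a partition into jointly measurable groups $I_g$ of sizes $n_g$. We assume $2\le n\le d^{2/3}$.

\subsection{Reduction to pairs of letters}

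\begin{defn}[Score of a pair]
Let $e=\{i,j\}$ be a pair of questions. If $i$ and $j$ lie in different groups, we call $e$ \emph{external} and set $t_e=\|\sqrt{M_i}\sqrt{M_j}\|$. If they lie in the same group, we call $e$ \emph{internal} and set
\[
t_e=\|G_e\|,\qquad G_e=\sum_{\omega:\ \omega_i=x_i,\ \omega_j=x_j}G_\omega .
\]
The best score is $T=\max_et_e$.
\end{defn}

Each $t_e$ lies in $[0,1]$ and depends only on $x_i$ and $x_j$. Since $\E\tr M_iM_j=\E\tr G_e=1/d$, we have
\begin{equation}\label{eq:budget}
\E t_e^2\le\frac1d\quad\text{for external }e,\qquad\qquad \E t_e\le\frac1d\quad\text{for internal }e .
\end{equation}
The difference between these two constraints is the source of the quantum advantage.

As in Refs.~\cite{FMT,PS}, we pass from a sum of positive matrices to its block Gram matrix.

\begin{lem}\label{lem:gram}
For positive semidefinite matrices $C_1,\ldots,C_r$,
\[
\Bigl\|\sum_kC_k\Bigr\|\le\max_k\|C_k\|+\Bigl(\sum_{k\ne l}\tr C_kC_l\Bigr)^{1/2}.
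\]
For $r=2$, the last term may be replaced by $\|C_1C_2\|^{1/2}$.
\end{lem}

\begin{proof}
Let $B$ be the block column with entries $\sqrt{C_k}$. Then $\sum_kC_k=B^\dagger B$ has the same norm as $BB^\dagger=(\sqrt{C_k}\sqrt{C_l})_{k,l}$. The block diagonal part of $BB^\dagger$ has norm $\max_k\|C_k\|$, and the Frobenius norm of the rest is the stated last term. For $r=2$, the rest has operator norm $\|\sqrt{C_1}\sqrt{C_2}\|$. The square of this norm is the spectral radius of $C_1C_2$, which is at most $\|C_1C_2\|$.
\end{proof}

\begin{lem}\label{lem:pairs}
We have $\E\|S\|\le1+\E T+4n^{3/4}/\sqrt d$.
\end{lem}

\begin{proof}
Put $\eta=n^{3/2}/d\le1$. Let $B_g$ be the block column $(\sqrt{M_j})_{j\in I_g}$, and let $S_g=B_g^\dagger B_g=\sum_{j\in I_g}M_j$. The Gram matrix $(\sqrt{M_i}\sqrt{M_j})_{i,j}$ has norm $\|S\|$ and equals $\bigoplus_gB_gB_g^\dagger+H$, where $H$ consists of the blocks of the external pairs. Define
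\[
L=\bigoplus_g(B_gB_g^\dagger-\Id)_+ ,
\]
where the subscript denotes the positive part. The Gram matrix is at most $\Id+L+H_+$. Since $\|LH_+\|\le\|LH\|$, Lemma~\ref{lem:gram} gives
\begin{equation}\label{eq:split}
\|S\|\le1+\max\{\|L\|,\|H\|\}+\|LH\|_F^{1/2}.
\end{equation}
We estimate the three norms in turn.

\emph{External pairs.} Write $H^2=\Delta+R$, where $\Delta$ is the block diagonal part. The $i$-th block of $\Delta$ is $\sum_jC_{ij}$, where $C_{ij}=\sqrt{M_i}M_j\sqrt{M_i}$ and $j$ runs over the questions outside the group of $i$. Note that $\|C_{ij}\|=t_{\{i,j\}}^2$. By Lemma~\ref{lem:gram},
\[
\|\Delta\|\le T^2+Z_1,\qquad Z_1^2=\sum_i\sum_{j\ne k}\tr C_{ij}C_{ik}.
\]
Averaging over $x_j$ and $x_k$ gives $\E\tr C_{ij}C_{ik}=\E\tr M_i^2/d^2\le1/d^2$. Hence $\E Z_1^2\le\eta^2$.

For $i\ne k$, we have $R_{ik}=\sqrt{M_i}\,Y\sqrt{M_k}$, where $Y$ is the sum of the $M_j$ with $j$ outside the groups of $i$ and $k$. The matrices $M_i,M_k,Y$ are independent, so
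\begin{equation}\label{eq:R}
\E\|R_{ik}\|_F^2=\E\tr M_iYM_kY=\frac{\E\tr Y^2}{d^2}\le\frac{n+n^2/d}{d^2}.
\end{equation}
Thus $\E\|R\|_F^2\le2\eta^2$, while $\|H\|\le T+(Z_1+\|R\|_F)^{1/2}$.

\emph{Internal pairs.} For a group $I_g$, let $N(\omega)$ count the $j\in I_g$ with $\omega_j=x_j$. Then $S_g=\sum_\omega N(\omega)G_\omega$. Since $N\le1+\binom N2$ for integers $N\ge0$, we get $S_g\le\Id+\sum_{e\subset I_g}G_e$. Also $\|L\|=\max_g(\|S_g\|-1)_+$, so Lemma~\ref{lem:gram} yields
\[
\|L\|\le T+Z_2,\qquad Z_2^2=\sum_g\ \sum_{e\ne f\text{ in }I_g}\tr G_eG_f .
\]
There are at most $n^3$ terms with $e=\{i,j\}$ and $f=\{i,k\}$, and each has mean $\E\tr M_i^2/d^2\le1/d^2$. There are at most $n^4/4$ terms with $e$ and $f$ disjoint, and each has mean $1/d^3$. Hence $\E Z_2^2\le\frac54\eta^2$.

\emph{The mixed term.} For $g\ne h$, the $(g,h)$ block of $LH$ is $(B_gB_g^\dagger-\Id)_+B_gB_h^\dagger$. Therefore
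\[
\|LH\|_F^2=\sum_{g\ne h}\tr\varphi(S_g)S_h,\qquad \varphi(y)=y\,(y-1)_+^2 .
\]
The function $\varphi$ is convex. Jensen's inequality, applied in each eigenvector of $S_g$, gives $\tr\varphi(S_g)\le\sum_\omega\varphi(N(\omega))\tr G_\omega$. For fixed $\omega$, the variable $N=N(\omega)$ is binomial with parameters $n_g$ and $1/d$, and $\varphi(N)=N(N-1)(N-2)+N(N-1)$. So $\E\tr\varphi(S_g)\le n_g^3/d^2+n_g^2/d$. Since $S_h$ is independent of $S_g$ and $\E S_h=(n_h/d)\Id$, we obtain $\E\|LH\|_F^2\le2\eta^2$.

We now average Eq.~\eqref{eq:split} and use Jensen's inequality:
\[
\E\|S\|\le1+\E T+\sqrt{5/4}\,\eta+\bigl((1+\sqrt2)\eta\bigr)^{1/2}+2^{1/4}\sqrt\eta\le1+\E T+4\sqrt\eta .\qedhere
\]
\end{proof}

\subsection{Optimal distribution of the scores}

Let $\nu(\tau)=\sum_e\Pr[t_e>\tau]$ be the expected number of pairs with score above $\tau$. These events need not be close to independent, since an effect of high rank can overlap with many others. We need only a one-sided estimate, which the Lov\'asz local lemma provides.

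\begin{lem}\label{lem:lll}
We have $\displaystyle\E T\le\int_0^1\bigl(1-\ex^{-\nu(\tau)}\bigr)d\tau+5\sqrt{n/d}$.
\end{lem}

\begin{proof}
Let $\Gamma(e)$ be the set of pairs $f\ne e$ that meet $e$, so that $|\Gamma(e)|<2n$. The event $\{t_e>\tau\}$ is independent of the family of events $\{t_f>\tau\}$ with $f$ disjoint from $e$. Let $p_e$ be its probability. The local lemma \cite[Lemma 5.1.1]{AS} states that if numbers $y_e\in[0,1)$ satisfy $p_e\le y_e\prod_{f\in\Gamma(e)}(1-y_f)$ for all $e$, then $\Pr[T\le\tau]\ge\prod_e(1-y_e)$.

Suppose $3\sqrt{n/d}\le\tau\le1$, and put $\delta=n/(d\tau^2)\le1/9$. By Eq.~\eqref{eq:budget} and Markov's inequality, $p_e\le\delta/n$. Take $y_e=(1+8\delta)p_e\le2\delta/n\le\delta$. The hypothesis holds because $(1+8\delta)(1-4\delta)\ge1$. Using $1-y\ge\exp(-y/(1-y))$, we find
\[
\Pr[T\le\tau]\ge\ex^{-(1+11\delta)\nu(\tau)}\ge\ex^{-\nu(\tau)}-11\delta\,\nu(\tau)\ex^{-\nu(\tau)}\ge\ex^{-\nu(\tau)}-5\delta .
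\]
Now use $\E T=\int_0^1\Pr[T>\tau]\,d\tau$. The range $\tau<3\sqrt{n/d}$ contributes at most $3\sqrt{n/d}$. The integral of $5\delta$ over the remaining range is at most $\frac53\sqrt{n/d}$.
\end{proof}

\begin{lem}\label{lem:var}
Suppose there are $\alpha d$ internal and $\beta d$ external pairs, and let $A=\min\{1,\sqrt{2\beta}\}$. Then
\[
\int_0^1\ex^{-\nu(\tau)}\,d\tau\ge\Bigl(1-\frac A2\Bigr)\ex^{A^2/2-\alpha-\beta}.
\]
\end{lem}

\begin{proof}
Write $\nu=\nu_0+\nu_1$ for the internal and external contributions. Both are nonincreasing, and Eq.~\eqref{eq:budget} says that
\[
\int_0^1\nu_0(\tau)\,d\tau\le\alpha,\qquad\int_0^12\tau\,\nu_1(\tau)\,d\tau\le\beta .
\]
If $\beta=0$, the claim is Jensen's inequality. Otherwise put $s=\beta-A^2/2\ge0$, and note that $s>0$ only if $A=1$. With $\ln_+=\max\{\ln,0\}$, define
\begin{equation}\label{eq:nustar}
\nu_1^\star(\tau)=s+\ln_+\frac A\tau,\qquad\gamma(\tau)=\ex^{-\alpha-\nu_1^\star(\tau)}=\ex^{-\alpha-s}\min\{1,\tau/A\}.
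\end{equation}
Then $\int_0^12\tau\nu_1^\star\,d\tau=\beta$, and $\int_0^1\gamma\,d\tau$ is the claimed lower bound. Convexity of the exponential gives
\[
\ex^{-\nu}\ge\gamma-\gamma\,(\nu_0-\alpha)-\gamma\,(\nu_1-\nu_1^\star).
\]
Since $\gamma$ is nondecreasing and $\nu_0$ is nonincreasing, Chebyshev's integral inequality gives $\int\gamma\nu_0\le\int\gamma\int\nu_0\le\alpha\int\gamma$. Moreover, $\gamma\le\ex^{-\alpha-s}\tau/A$, with equality wherever $\nu_1^\star>0$. Hence $\int\gamma\nu_1\le\ex^{-\alpha-s}\beta/(2A)=\int\gamma\nu_1^\star$. Integrating the displayed inequality proves the lemma.
\end{proof}

Together, these lemmas bound the value of every decoding.

\begin{thm}\label{thm:upper}
For $2\le n\le d^{2/3}$ and every $m\ge1$,
\[
n\PP_m\le\Phi_m(c)+9c\,n^{-1/4}.
\]
\end{thm}

\begin{proof}
We have $\alpha+\beta=\binom n2/d\le c^2/2$. With at most $m$ groups,
\[
2\beta=\frac1d\Bigl(n^2-\sum_gn_g^2\Bigr)\le\Bigl(1-\frac1m\Bigr)c^2,
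\]
so $A\le A_m$. By Eq.~\eqref{eq:integral}, the bound in Lemma~\ref{lem:var} is then at least $2-\Phi_m(c)$. Combine this with Eq.~\eqref{eq:value} and Lemmas~\ref{lem:pairs} and~\ref{lem:lll}, noting that $\sqrt{n/d}\le n^{3/4}/\sqrt d=c\,n^{-1/4}$.
\end{proof}

\section{Quantum advantage}\label{sec:4}

To attain Theorem~\ref{thm:upper}, the external pairs must follow the profile $\nu_1^\star$ of Eq.~\eqref{eq:nustar}. Their overlaps must therefore be spread uniformly on a logarithmic scale, with a sharp cutoff at $A$.

\subsection{Bases with prescribed overlaps}

\begin{defn}[Overlap law]
The overlap law of two orthonormal bases $\{u_a\}$ and $\{v_b\}$ of $\mathbb C^D$ is the probability measure
\[
\frac1D\sum_{a,b}w_{ab}\,\delta_{w_{ab}},\qquad w_{ab}=|\langle u_a|v_b\rangle|^2 .
\]
A probability measure $\mu$ on $[0,1]$ is \emph{$m$-realizable} if there is a sequence of families of $m$ orthonormal bases, in dimensions that may vary along the sequence, for which all $\binom m2$ overlap laws converge weakly to $\mu$.
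\end{defn}

Direct sums of bases mix the overlap laws in proportion to the dimensions, so the $m$-realizable laws form a convex set. Tensor products multiply the corresponding independent random variables. Identical bases have the law $\delta_1$, and MUBs in dimension $q$ have the law $\delta_{1/q}$.

For a finite probability vector $p$, let $\sigma_p=\sum_kp_k\delta_{p_k}$. Let $\mathcal S$ be the weakly closed convex hull of these measures. Laws of this kind appear as structural distributions of random partitions \cite{PY} and in the theory of perfect bin packing \cite{CL}. We need one particular family.

\begin{lem}\label{lem:split}
Let $0<A\le1$, and let $\xi$ have the gamma density $\ex^{-\ell}/\sqrt{\pi\ell}$ on $\ell>0$. Then the law of $V=A\ex^{-\xi}$ belongs to $\mathcal S$.
\end{lem}

The proof is in Appendix~\ref{app}.

\begin{lem}\label{lem:real}
For every $m\ge2$ and $0<A\le1$, the uniform law on $[0,A^2]$ is $m$-realizable.
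\end{lem}

\begin{proof}
For a probability vector $p=(p_1,\ldots,p_r)$, consider the following operator on $r$ qubits, where $\mathsf X$ and $\mathsf Z$ are Pauli matrices:
\[
U_p=\sum_{k=1}^r\sqrt{p_k}\;\mathsf Z^{\otimes(k-1)}\otimes\mathsf X\otimes\Id^{\otimes(r-k)} .
\]
The summands are the anticommuting Jordan--Wigner matrices, and $U_p$ is a weighted form of the signed hypercube matrix of Ref.~\cite{Huang}. It is Hermitian with $U_p^2=\Id$, hence unitary. The $k$-th summand flips the $k$-th bit, so the nonzero entries of every column are $\pm\sqrt{p_1},\ldots,\pm\sqrt{p_r}$. The columns of $U_p$ and the computational basis thus have overlap law $\sigma_p$. By Lemma~\ref{lem:split}, direct sums of such matrices give unitaries $U$ whose overlap law with the computational basis is arbitrarily close to the law of $V$.

Take $m$ copies of the space on which $U$ acts. Let the $g$-th basis consist of the columns of $\Id\otimes\cdots\otimes U\otimes\cdots\otimes\Id$, with $U$ in position $g$. Two of these bases differ in exactly two tensor factors. Their overlap law therefore converges to the law of $VV'=A^2\ex^{-\xi-\xi'}$, where $\xi'$ is an independent copy of $\xi$. The sum $\xi+\xi'$ is a standard exponential variable, so $\ex^{-\xi-\xi'}$ is uniform on $[0,1]$.
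\end{proof}

For $A=1$ there is a simpler construction. Two independent Haar-random bases of $\mathbb C^b$ have an expected overlap law with density $b(b-1)w(1-w)^{b-2}$. Give a fraction $1/(b(b-1))$ of the total dimension to blocks of size $b=2,3,\ldots$, as in Luby's soliton distribution \cite{Luby}. The resulting density is $\sum_{b\ge2}w(1-w)^{b-2}=1$. Lemma~\ref{lem:split} is needed to produce a cutoff $A<1$.

\subsection{The protocol}

Fix $m\ge2$ orthonormal bases of $\mathbb C^D$ with overlap laws $\mu_{gh}$. Decompose $\mathbb C^d$ into $\lfloor d/D\rfloor$ blocks of dimension $D$ and fewer than $D$ blocks of dimension one. Placing the given bases in each large block yields $m$ bases of $\mathbb C^d$. Their vectors are labelled so that a letter refers to the same block in every basis.

\begin{itemize}
\item \emph{Decoding.} The questions are split into $m$ groups whose sizes $n_g$ differ by at most one. For a question in group $g$, Bob measures the $g$-th basis and reports the outcome.
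\item \emph{Encoding.} Let $u_j$ be the vector labelled $x_j$ in the basis used for question $j$. Alice finds a pair $i\ne j$ maximizing $|\langle u_i|u_j\rangle|$. She sends the normalized state $|u_i\rangle+\ex^{\mathrm i\phi}|u_j\rangle$, with $\phi$ chosen so that $\ex^{\mathrm i\phi}\langle u_i|u_j\rangle\ge0$.
\end{itemize}
As in Ref.~\cite{AKSBR}, the state is a superposition of two basis vectors. The success probabilities for questions $i$ and $j$ add up to $1+|\langle u_i|u_j\rangle|$.

\begin{lem}\label{lem:protocol}
If $4nD\le d$, this protocol satisfies
\[
n\PP\ge1+\Bigl(1-\frac{4nD}d\Bigr)\int_0^1\bigl(1-\ex^{-\lambda(\tau)}\bigr)d\tau ,
\]
where
\[
\lambda(\tau)=\frac1d\sum_g\binom{n_g}2+\Bigl(1-\frac Dd\Bigr)\sum_{g<h}\frac{n_gn_h}d\int_{w>\tau^2}\frac{d\mu_{gh}(w)}w .
\]
\end{lem}

\begin{proof}
Fix $0<\tau<1$. For $e=\{i,j\}$, let $E_e$ be the event $|\langle u_i|u_j\rangle|>\tau$. Let $W$ count the events that occur, and put $\Lambda=\E W$. An internal pair has $\Pr[E_e]=1/d$. For the bases $g$ and $h$, each large block contains $D\int_{w>\tau^2}w^{-1}d\mu_{gh}$ pairs of vectors with overlap above $\tau$. There are at least $(d-D)/D$ large blocks, so $\Lambda\ge\lambda(\tau)$.

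We use the Poisson approximation of Arratia, Goldstein and Gordon \cite[Theorem 1]{AGG}. Since $E_e$ is independent of the family of events indexed by pairs disjoint from $e$, it gives
\[
|\Pr[W=0]-\ex^{-\Lambda}|\le(b_1+b_2)\frac{1-\ex^{-\Lambda}}\Lambda ,
\]
where
\[
b_1=\sum_e\sum_{f\in\Gamma(e)\cup\{e\}}\Pr[E_e]\Pr[E_f],\qquad b_2=\sum_e\sum_{f\in\Gamma(e)}\Pr[E_e\cap E_f].
\]
The event $E_f$ requires its two letters to lie in the same block. Given one of the letters, this has probability at most $D/d$. Hence $b_1,b_2\le2nD\Lambda/d$, and $\Pr[W>0]\ge(1-4nD/d)(1-\ex^{-\Lambda})$. Integrating over $\tau$ bounds $\E\max_{i\ne j}|\langle u_i|u_j\rangle|$ from below, as required.
\end{proof}

\subsection{Choice of parameters: the optimal value}

\begin{thm}\label{thm:main}
Fix $K>0$. As $n\to\infty$, uniformly over all $m\ge1$ and all $d$ with $c=n/\sqrt d\le K$,
\[
n\PP_m=\Phi_m(c)+o(c).
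\]
In the same limit, $n\PP_Q=\Phi_\infty(c)+o(c)$ and $n\PP_{cl}=\Phi_1(c)+o(c)$.
\end{thm}

\begin{proof}
For large $n$ we have $n\le d^{2/3}$, so the upper bounds follow from Theorem~\ref{thm:upper}. Classically, sending a most frequent letter gives
\[
n\PP_{cl}\ge1+\Pr[\text{some letter repeats}]\ge2-\ex^{-\binom n2/d}\ge\Phi_1(c)-\frac{c^2}{2n}.
\]
This settles both $\PP_{cl}$ and $\PP_1$. By Eq.~\eqref{eq:minfty}, the statement for $\PP_Q$ is the case $m=n$.

It remains to show that $n\PP_m\ge\Phi_m(c)-o(c)$ along any admissible sequence with $m\ge2$. Passing to a subsequence, we may assume that $c\to c_0\in[0,K]$, and that $m$ is constant or tends to infinity. The latter case reduces to the former, because $\PP_m\ge\PP_{m'}$ for $m\ge m'$ and $\Phi_m\le\Phi_{m'}+c/(2m')$. So let $m$ be constant.

\emph{The case $c_0>0$.} Put
\[
\alpha=\frac{c_0^2}{2m},\qquad\beta=\Bigl(1-\frac1m\Bigr)\frac{c_0^2}2,\qquad A=\min\{1,\sqrt{2\beta}\},\qquad\theta=\frac{A^2}{2\beta}\le1 .
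\]
By Lemma~\ref{lem:real} and convexity, the law $\mu=(1-\theta)\delta_1+\theta\,\mathrm{Unif}[0,A^2]$ is $m$-realizable. For $0<\tau<1$, it satisfies
\[
\beta\int_{w>\tau^2}\frac{d\mu(w)}w=\beta-\frac{A^2}2+\ln_+\frac A\tau=\nu_1^\star(\tau).
\]
Apply Lemma~\ref{lem:protocol} to a fixed family in a sequence that realizes $\mu$. As $n\to\infty$, we have $nD/d\to0$, and
\[
\lambda(\tau)\longrightarrow\alpha+\beta\binom m2^{-1}\sum_{g<h}\int_{w>\tau^2}\frac{d\mu_{gh}(w)}w .
\]
Next let the family run through the sequence. By weak convergence, the right side tends to $\alpha+\nu_1^\star(\tau)$. Dominated convergence, applied to each of the two limits, gives
\[
\liminf n\PP_m\ge2-\int_0^1\ex^{-\alpha-\nu_1^\star(\tau)}\,d\tau=\Phi_m(c_0).
\]

\emph{The case $c_0=0$.} By the prime number theorem, we can choose primes $q\to\infty$ with $q\,(1-1/m)c^2\to1$. Eventually there are $m$ MUBs in dimension $q$ \cite{WF}. Fix a family in a sequence that realizes $\mathrm{Unif}[0,1]$, with overlap laws $\mu_{gh}$, and tensor its $g$-th basis with the $g$-th MUB. This divides all squared overlaps by $q$. The block dimension is $D=O(q)=O(d/n^2)$, so again $nD/d\to0$. For $0<t<1$,
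\[
\lambda(t/\sqrt q)\longrightarrow\frac12\binom m2^{-1}\sum_{g<h}\int_{w>t^2}\frac{d\mu_{gh}(w)}w .
\]
As the family runs through the sequence, the right side tends to $\ln(1/t)$. Substituting $\tau=t/\sqrt q$ in Lemma~\ref{lem:protocol}, we obtain
\[
\liminf\sqrt q\,(n\PP_m-1)\ge\int_0^1(1-t)\,dt=\frac12 .
\]
Thus $n\PP_m\ge1+\frac c2\sqrt{1-1/m}-o(c)$. This is the claim, since $\Phi_m(c)=1+\frac c2\sqrt{1-1/m}+O(c^2)$.
\end{proof}

\subsection{Examples}

\subsubsection{Case $n\to\infty$ and $n/\sqrt d\to0$}

Here $\Phi_1(c)=1+O(c^2)$. For $m\ge2$, Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:small}
\PP_m-\PP_{cl}=(1+o(1))\frac{\sqrt{1-1/m}}{2\sqrt d},\qquad\PP_Q-\PP_{cl}=\frac{1+o(1)}{2\sqrt d}.
\end{equation}
Two settings capture a fraction $1/\sqrt2$ of the largest possible advantage, and three capture $\sqrt{2/3}$.

\subsubsection{Case $n/\sqrt d\to c>0$}

By Eq.~\eqref{eq:integral},
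\[
n(\PP_m-\PP_{cl})\longrightarrow\frac{\ex^{-c^2/2}}2\int_0^{A_m}(1-a)^2\ex^{a^2/2}\,da .
\]
The integrand is positive on $[0,1)$. So a fixed number $m\ge2$ of settings attains the unrestricted limit if and only if $A_m=A_\infty$, that is,
\[
c^2\ge\frac m{m-1}.
\]
Two settings suffice exactly when $c\ge\sqrt2$, and three exactly when $c\ge\sqrt{3/2}$. For $c\le1$, no bounded number suffices. The integrand is also decreasing, so $m$ settings capture at least a fraction $A_m/A_\infty\ge\sqrt{1-1/m}$ of the limiting advantage for every $c$. Table~\ref{tab} lists some values.

\begin{table}[ht]
\centering
\begin{tabular}{c||cccc|c}
$c$ & classical & $m=2$ & $m=3$ & unrestricted & bound \eqref{eq:FMT}\\ \hline\hline
$1/4$ & 1.031 & 1.103 & 1.111 & 1.125 & 1.250\\
$1/2$ & 1.118 & 1.227 & 1.237 & 1.250 & 1.500\\
$1$ & 1.393 & 1.497 & 1.499 & 1.500 & 2.000\\
$\sqrt2$ & 1.632 & 1.697 & 1.697 & 1.697 & 2.414\\
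$2$ & 1.865 & 1.888 & 1.888 & 1.888 & 3.000\\ \hline
\end{tabular}
\caption{Limit of $n$ times the optimal success probability as $n/\sqrt d\to c$. The last column is the limit of the upper bound of Ref.~\cite{FMT}.}\label{tab}
\end{table}

\section{Remark}\label{sec:5}

The bound \eqref{eq:FMT} allows an advantage of $(1+o(1))/\sqrt d$ for $1\ll n\ll\sqrt d$. By Eq.~\eqref{eq:small}, it is too large by a factor of two in this range. At the birthday scale it tends to $1+c$, whereas the true limit $\Phi_\infty(c)$ stays below $2$.

The protocol of Ref.~\cite{AKSBR} gains nothing at this order. More generally, suppose that each question is answered by the outcome of a basis taken from a family of MUBs, with repetitions allowed. Grouping the questions by basis, we have $t_e=1/\sqrt d$ for every external pair. Lemmas~\ref{lem:pairs} and~\ref{lem:lll}, with Jensen's inequality for $\nu_0$, then give
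\[
n\PP\le\Phi_1(c)+10c\,n^{-1/4}\qquad(2\le n\le d^{2/3}).
\]
To leading order this is the classical value. With a different MUB for every question, we can say more.

\begin{thm}\label{thm:mub}
If Bob decodes the $n\ge2$ letters with $n$ pairwise mutually unbiased bases of $\mathbb C^d$, then
\begin{equation}\label{eq:mub}
n\PP\le1+\sqrt{\frac{n-1}d}\,\Bigl(1+\sqrt{(n-1)(1+n/d)}\Bigr)^{1/2}.
\end{equation}
For each $n\ge33$ and all sufficiently large $d$, the right side is strictly smaller than $n\PP_Q$.
\end{thm}

\begin{proof}
Write the $n\times n$ Gram matrix of the selected vectors $u_1,\ldots,u_n$ as $\Id+H$, so that $\|S\|\le1+\|H\|$. By unbiasedness, $H^2=\frac{n-1}d\Id+R$, where $R$ has zero diagonal. The computation in Eq.~\eqref{eq:R}, now with $n-2$ rank-one projectors in $Y$, gives
\[
\E\|R\|_F^2=\frac{n(n-1)(n-2)}{d^2}\Bigl(1+\frac{n-3}d\Bigr)\le\frac{(n-1)^3}{d^2}\Bigl(1+\frac nd\Bigr).
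\]
Equation~\eqref{eq:mub} follows from $\|H\|^2\le(n-1)/d+\|R\|_F$ and Jensen's inequality.

Now fix $n\ge33$ and put $k=\lfloor2n(n-1)/5\rfloor$. Then $\zeta=n(n-1)/(2k)$ lies in $[1.25,1.255]$. Let $q$ be the largest prime not exceeding $d/k$. For large $d$, we can place $n$ MUBs in each of $k$ blocks of dimension $q$, one for each question, and complete them arbitrarily on the remaining $o(d)$ dimensions. As $d\to\infty$, the probability that two letters fall in a common block tends to
\[
1-\prod_{i=1}^{n-1}\Bigl(1-\frac ik\Bigr)\ge1-\ex^{-\zeta}.
\]
On this event $\|S\|\ge1+q^{-1/2}\ge1+\sqrt{k/d}$, and $\|S\|\ge1$ always. Hence
\[
\liminf_{d\to\infty}\sqrt d\,(n\PP_Q-1)\ge\sqrt{n(n-1)}\;\frac{1-\ex^{-\zeta}}{\sqrt{2\zeta}}>0.45\sqrt{n(n-1)} .
\]
The corresponding limit for the right side of Eq.~\eqref{eq:mub} is $\sqrt{n-1}\,(1+\sqrt{n-1})^{1/2}$. This is smaller, because $0.2025\,n>1+\sqrt{n-1}$ for all $n\ge33$.
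\end{proof}

Since $n$ MUBs exist in every prime dimension $d\ge n$, Theorem~\ref{thm:mub} disproves the conjecture of Ref.~\cite{ABMP} in dimensions where the required bases are available. Moreover, if $n/\sqrt d\to c>0$, the right side of Eq.~\eqref{eq:mub} tends to $1<\Phi_1(c)$. At the birthday scale, every choice of $n$ MUBs is therefore eventually worse than the optimal classical strategy.

\section{Conclusion}\label{sec:6}

For $n\to\infty$ with $n=O(\sqrt d)$, we have found the asymptotically optimal success probability of $(n,d)\mapsto1$ QRACs for every number of measurement settings. Projective measurements and superpositions of two basis vectors are enough to attain it. The two measurements advocated in Ref.~\cite{AKSBR} are asymptotically as good as any number when $n/\sqrt d\to c\ge\sqrt2$, provided they are chosen with the overlap law found here and share the questions equally. For $0<c<\sqrt2$ they fall short by an explicit amount.

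Our upper bound has an explicit error term, but our lower bound is asymptotic and comes with no rate. The results do not determine the optimum for fixed $n\ge3$, and the threshold $33$ in Theorem~\ref{thm:mub} is not claimed to be the smallest. We also leave open whether the value has a closed form at the scales $n\asymp d^{1-1/k}$ with $k\ge3$, where letters begin to repeat $k$ times.

\appendix

\section{Proof of Lemma~\ref{lem:split}}\label{app}

Replacing each entry of a probability vector by $k$ equal parts divides the associated random variable by $k$, and this operation maps $\mathcal S$ into itself. If $A<1/2$, then $k=\lceil1/(2A)\rceil$ satisfies $kA\in[1/2,1]$. We may therefore assume $1/2\le A\le1$.

The density of $V$ is $y\rho(y)$, where
\[
\rho(y)=\frac1{Ay\sqrt{\pi\ln(A/y)}}\quad\text{for }0<y<A,
\]
and $\rho=0$ elsewhere. We will cut the unit interval at random so that the expected number of pieces of each length has density $\rho$. Note that
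\begin{equation}\label{eq:count}
\int_y^A\rho=\frac2A\sqrt{\frac{\ln(A/y)}\pi}.
\end{equation}
This equals $1$ at $y_0=A\ex^{-\pi A^2/4}$. Maximizing over $A$ shows that $y_0\le\sqrt{2/(\pi\ex)}<1/2$.

The first cut produces pieces of lengths $Y$ and $1-Y$, where $Y$ has density $\rho$ on $(y_0,A)$. We keep the piece of length $Y$ and call the other one \emph{active}. On $(0,1)$, the density of the pieces still required and the density of the active piece are, respectively,
\[
r(y)=\rho(y)\,1_{\{y<y_0\}},\qquad v(y)=\rho(1-y)\,1_{\{y<1-y_0\}} .
\]
Put
\[
z=r-v,\qquad Z(t)=\int_0^ty\,z(y)\,dy,\qquad\kappa(t)=\frac{2Z(t)}{t^2}-z(t).
\]
We have $Z(1)=\int_0^Ay\rho-\int_{y_0}^A\rho=0$. The function $\kappa$ will be the density of the pieces that are cut again, so it must be nonnegative.

\begin{lem}\label{lem:kappa}
For $1/2\le A\le1$, we have $\kappa\ge0$ on $(0,1)$.
\end{lem}

\begin{proof}
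It suffices to treat the points with $z(t)>0$. Indeed, suppose that $\kappa\ge0$ at all such points. If $Z(t_1)<0$, then between $t_1$ and the next zero of $Z$ there is a point with $z>0$ and $Z<0$, which is a contradiction. So $Z\ge0$ everywhere, and $\kappa\ge0$ also holds where $z\le0$.

Let $z(t)>0$. Then $t<y_0<1/2$ and $\rho(1-t)<\rho(t)$. Put $\ell=\ln(A/t)$, so that $\ell>\pi A^2/4\ge\pi/16$. We have
\[
\int_0^ty\rho(y)\,dy=\erfc\sqrt\ell,\qquad t^2\rho(t)=\frac{\ex^{-\ell}}{\sqrt{\pi\ell}} .
\]
Therefore
\begin{equation}\label{eq:kappa}
t^2\kappa(t)=\psi(\ell)-2\int_0^ty\rho(1-y)\,dy+t^2\rho(1-t),\qquad\psi(\ell)=2\erfc\sqrt\ell-\frac{\ex^{-\ell}}{\sqrt{\pi\ell}} .
\end{equation}
The derivative $\psi'(\ell)$ has the sign of $1-2\ell$, and $\psi(\ell)\to0$ as $\ell\to\infty$. We will use the values
\[
\psi(\pi/16)=0.015\ldots,\qquad\psi(1/2)=0.150\ldots,\qquad\psi(1)=0.107\ldots
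\]
In particular, $\psi>0$ on $[\pi/16,\infty)$. There are three cases.

\emph{(i) $t\le1-A$.} The last two terms in Eq.~\eqref{eq:kappa} vanish, so $t^2\kappa(t)=\psi(\ell)>0$.

\emph{(ii) $t>1-A$ and $\ell\ge1$.} Put $\varepsilon=1-A$. If $1-y=A\ex^{-a}$ with $a>0$, then
\[
(y-\varepsilon)\,\rho(1-y)^2=\frac{\ex^{2a}-\ex^a}{\pi A^3a}.
\]
This increases with $a$, and hence with $y$. Writing $u=t-\varepsilon$, we get
\[
\int_0^ty\rho(1-y)\,dy\le\sqrt u\,\rho(1-t)\int_\varepsilon^t\frac{y\,dy}{\sqrt{y-\varepsilon}}=\Bigl(2tu-\frac43u^2\Bigr)\rho(1-t)\le\frac34t^2\rho(1-t).
\]
Since $\rho(1-t)<\rho(t)$, Eq.~\eqref{eq:kappa} yields
\[
t^2\kappa(t)\ge\psi(\ell)-\frac12t^2\rho(t)=2\erfc\sqrt\ell-\frac{3\,\ex^{-\ell}}{2\sqrt{\pi\ell}} .
\]
The right side increases for $\ell<3/2$ and then decreases to zero. At $\ell=1$ it equals $0.3145\ldots-0.3113\ldots>0$. So it is positive for all $\ell\ge1$.

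\emph{(iii) $t>1-A$ and $\ell<1$.} The function $\rho$ decreases on $(0,y_*]$ and increases on $[y_*,A)$, where $y_*=A/\sqrt\ex$. Let $\rho_*=\rho(y_*)$. For $t\le y\le1/2$, we have $y\le1-y<A$. Thus $\rho(1-y)\ge\rho_*$, and also $\rho(1-y)\ge\rho(y)$ if $y\ge y_*$. That is,
\[
\rho(y)-\rho(1-y)\le\bigl(\rho(y)-\rho_*\bigr)1_{\{y<y_*\}}\qquad(t\le y\le1/2).
\]
Since $z(t)>0$, it follows that $t<y_*$, so $1/2<\ell<1$. By Eq.~\eqref{eq:count},
\[
\int_0^{1/2}y\bigl(\rho(y)-\rho(1-y)\bigr)dy=1-\int_{1/2}^A\rho=1-\frac2A\sqrt{\frac{\ln2A}\pi}\ge1-\frac4{\sqrt{2\pi\ex}}>0.032,
\]
where the minimum over $A$ is attained at $A=\sqrt\ex/2$. Subtracting the integral over $[t,1/2]$ gives $Z(t)>0.032-\int_t^{y_*}y(\rho(y)-\rho_*)\,dy$. Consequently,
\begin{align*}
t^2\kappa(t)&>0.064-2\int_t^{y_*}y\bigl(\rho(y)-\rho_*\bigr)dy-t^2\bigl(\rho(t)-\rho_*\bigr)\\
&=0.064-\psi(1/2)+\psi(\ell)\ \ge\ 0.064-\psi(1/2)+\psi(1)>0 .\qedhere
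\end{align*}
\end{proof}

We now continue the cutting in rounds. In each round, every active piece of length $y$ is cut with probability
\[
\chi(y)=\frac{\kappa(y)}{r(y)+\kappa(y)},
\]
where $0/0$ is read as $0$. The cut is made at a uniformly random point and produces two active pieces. A piece that is not cut is kept and is no longer active.

Mark a uniformly random point of the unit interval. After any finite number of rounds, the lengths of the pieces form a random finite probability vector $p$. The length of the marked piece has law $\E\sigma_p$, which belongs to $\mathcal S$. It therefore suffices to show that the marked piece is almost surely kept at some stage, and that its final length has density $y\rho(y)$.

The first cut contributes the density $y\rho(y)$ on $(y_0,A)$ to the final length. Otherwise the marked piece becomes active, with density $yv(y)$. A cut takes its length from $u$ to $y$ with density $2y/u^2$ on $(0,u)$. Let $J(y)$ be the density of the length of the marked piece while it is active, summed over all rounds. Then $J$ is the least nonnegative solution of
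\begin{equation}\label{eq:volterra}
J(y)=y\,v(y)+\int_y^1\frac{2y}{u^2}\,\chi(u)J(u)\,du .
\end{equation}
The derivative of $2Z(y)/y^2$ is $-2\kappa(y)/y$ almost everywhere, and $Z(1)=0$. Hence
\[
r(y)+\kappa(y)=v(y)+\frac{2Z(y)}{y^2}=v(y)+\int_y^1\frac{2\kappa(u)}u\,du ,
\]
which shows that $y(r(y)+\kappa(y))$ also solves Eq.~\eqref{eq:volterra}. The difference $\Theta=y(r+\kappa)-J$ is nonnegative. On each interval $[\epsilon,1]$ it is integrable and satisfies $\Theta(y)\le(2/\epsilon)\int_y^1\Theta$. By Gronwall's inequality, $\Theta=0$ almost everywhere.

The later rounds thus contribute the density $(1-\chi)J=y\,r(y)$ to the final length. Together with the first cut, this gives $y\rho(y)$ on all of $(0,A)$. The total mass is one, so the marked piece is almost surely kept after finitely many rounds. The laws $\E\sigma_p$ therefore converge to the law of $V$, which belongs to $\mathcal S$ because $\mathcal S$ is closed. \qed

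\end{document}
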